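\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{asp}{Assumption}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{\bf Partial Coherence Graphs of High-Dimensional Time Series under Spectral Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial coherences are computed from averages of the spectral density matrix over frequencies, and averaging does not preserve the zeros of an inverse. We determine how much of the partial coherence graph survives when nothing is assumed about smoothness or memory. If the spectral density has condition number at most $\kappa$, the smoothed partial coherence of two components at graph distance $r$ is at most $1/T_r((\kappa+1)/(\kappa-1))$, where $T_r$ is the Chebyshev polynomial. The bound holds in every dimension and for every nonnegative window, and it is attained. We also find the exact amount by which smoothing can lift a partial coherence above a prescribed threshold. Finally, we derive the minimax rate for estimating a smoothed partial coherence of a Gaussian series whose graph has maximal degree $d$. Its exponent depends on both $d$ and $\kappa$. In polynomially large dimension, the usual square root rate is attainable if and only if $(\sqrt{d-1}-1)(\sqrt\kappa-1)<2$.
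\end{abstract}

\section{Introduction}

The direct linear relations within a stationary vector time series are encoded in the inverse of its spectral density matrix $f$. Two components are joined in the partial coherence graph if the corresponding element of $f^{-1}$ does not vanish identically; see Brillinger (2001) and Dahlhaus (2000). A finite record, however, informs us only about averages of $f$. The covariance matrix $\Sigma_n(\omega)$ of the finite Fourier transform is such an average. So are the mean of a lag-window estimator and the cross-spectral matrix of a frequency band. The inverse of an average need not have any zeros.

In high dimensions, regularized estimators of a sparse $f^{-1}$ have been studied by, among others, Fiecas et al.\ (2019), Zhang and Wu (2021) and Wang et al.\ (2026). Krampe and Paparoditis (2022) introduced de-biased estimators of partial coherences and tests of the hypothesis that a partial coherence stays below a threshold $\delta$ on a band. Further inference procedures are due to Deb et al.\ (2026) and, for differences of networks, to Hellstern et al.\ (2026). This literature treats smoothing as an error term, which conditions on the memory and on the bandwidth make negligible. In particular, Krampe and Paparoditis (2022, Assumption 3) require $\Sigma_n^{-1}$ to be close to $f^{-1}$ in the $\ell_1$ operator norm, and they leave the choice of $\delta$ to the user.

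This paper asks what the graph of $f$ implies about the averages of $f$ without such conditions. How strong can an edge created by smoothing be, and between which vertices? Does the inverse remain sparse enough for de-biasing to work? We assume only that the eigenvalues of $f$ lie in $[1,\kappa]$. The answers are governed by $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

First, the largest smoothed partial coherence at graph distance $r$ equals $2q^r/(1+q^{2r})$. This is also the largest \emph{ordinary} coherence at that distance, so in the worst case smoothing removes the entire benefit of partialling. Second, we compute the largest smoothed partial coherence compatible with the threshold hypothesis, and show that it is the resolution limit for all tests. Third, for graphs of maximal degree $d$ and effective sample size $m$, the minimax rate for a smoothed partial coherence is
\[
m^{-1/2}+\Big(\frac{\log p}{m}\Big)^{\gamma},\qquad \gamma=\frac{\log q^{-2}}{\log q^{-2}+\log(d-1)}.
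\]
Hence there is a transition at $(d-1)q^2=1$. Beyond it no estimator is $\sqrt m$-consistent, although the degree and the eigenvalues are bounded by constants. The same transition decides whether the $\ell_1$ condition on $\Sigma_n^{-1}$ follows from sparsity and smoothness of $f^{-1}$.

That aggregation destroys conditional independence is well known; see Chu et al.\ (2003). For the inverse of a single sparse matrix, decay at rate $q^r$ goes back to Demko et al.\ (1984); see also Benzi and Razouk (2007), and Tessera (2011) for the failure of $\ell_1$ bounds on graphs of exponential growth. Their polynomial approximation argument does not apply directly here, because the matrix we invert is not sparse. We make it applicable through a resolvent identity based on the dilation of Halmos (1950). Viewing a harmonic mean as a function of a contrast parameter is an idea from the theory of composites (Golden and Papanicolaou, 1983; Milton, 2002), and the case $r=2$ reduces to the matrix Kantorovich inequality (Marshall and Olkin, 1990). For i.i.d.\ data, Ren et al.\ (2015) found the minimax rate for an element of a sparse precision matrix, and Bradic et al.\ (2019) determined how much approximate sparsity square root rates require in regression. We use the de-biasing and mixture arguments of this literature. What has to be shown is which degree of approximate sparsity smoothing produces, and that the least favorable covariance matrices can be realized as averages over a single graph of degree $d$.

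Section 2 contains the bounds for smoothed parameters and introduces the estimator. Section 3 is concerned with testing. The assumptions for the asymptotic analysis and the minimax rate are given in Section 4. All proofs are collected in the supplementary material.

{\bf Convention.} We write $\|B\|_2$ for the spectral norm, $\|B\|_1$ for the largest absolute column sum, $\|B\|_{\max}$ for the largest absolute element and $B^H$ for the adjoint. The Loewner order is $\preceq$, and $e_u$ is the $u$th unit vector. For a vector, $\|x\|_0$ counts the nonzero coordinates. Unless stated otherwise, $c,C>0$ are generic constants depending only on $d$, $\kappa$ and the lag-window kernel.

\section{Smoothing of Frequency Domain Parameters}

Let $\{X_t,t\in\Z\}$ be a real, centered, $p$-dimensional stationary process with autocovariances $\Gamma(k)=\int_{-\pi}^{\pi}e^{ik\nu}f(\nu)d\nu$. For a positive definite matrix $S$ put
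\[
\rho_{u,v}[S]=-\frac{(S^{-1})_{u,v}}{\sqrt{(S^{-1})_{u,u}(S^{-1})_{v,v}}},\qquad R_{u,v}[S]=|\rho_{u,v}[S]|.
\]
The partial coherence at frequency $\nu$ is $R_{u,v}[f(\nu)]$. For a probability measure $\mu$ on $[-\pi,\pi]$ let $f_\mu=\int f\,d\mu$. We call $R_{u,v}[f_\mu]$ the smoothed partial coherence.

Two windows $\mu$ are of particular interest. The covariance matrix $\Sigma_n(\omega)$ of $(2\pi n)^{-1/2}\sum_{t=1}^nX_te^{-it\omega}$ equals $f_\mu$ for the density $F_n(\nu-\omega)$, where $F_n(x)=\sin^2(nx/2)/(2\pi n\sin^2(x/2))$. The lag-window estimator with kernel $K$ and truncation lag $M$ is
\begin{equation}\label{eq.lw}
\widehat f_M(\omega)=\sum_{s,t=1}^n\Omega_{s,t}X_sX_t^\top,\qquad \Omega_{s,t}=\frac{K((s-t)/M)}{2\pi n}e^{-i(s-t)\omega}.
\end{equation}
If $K$ is a positive definite function with $K(0)=1$, its mean is $f_\mu$ for the probability measure
\begin{equation}\label{eq.mu}
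\mu(d\nu)=\sum_{s,t=1}^n\Omega_{s,t}e^{i(s-t)\nu}d\nu.
\end{equation}

Let $G$ be a graph on $\{1,\dots,p\}$ with shortest path distance $\dist$. A matrix is called \emph{$k$-local} if its $(u,v)$th element vanishes whenever $\dist(u,v)>k$. For $\kappa>1$, let $\cS(G,\kappa)$ be the set of Hermitian matrices $S$ such that $I\preceq S\preceq\kappa I$ and $S^{-1}$ is $1$-local. Let $\cF(G,\kappa)$ be the set of spectral densities with values in $\cS(G,\kappa)$, and $\cF_p(d,\kappa)$ the union of these sets over all $G$ of maximal degree at most $d$. Only measurability in $\nu$ is required. Throughout,
\[
z=\frac{\kappa-1}{\kappa+1},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\delta_r=\frac1{T_r(1/z)}=\frac{2q^r}{1+q^{2r}},
\]
where $T_r(\cos x)=\cos(rx)$.

\subsection{Partial Coherence and Graph Distance}

\begin{thm}\label{thm.dist}
(i) For every $f\in\cF(G,\kappa)$, every $\mu$ and every $r\ge1$, there is an $(r-1)$-local Hermitian matrix $P_r$ such that
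\begin{equation}\label{eq.sandwich}
(1-\delta_r)f_\mu^{-1}\preceq P_r\preceq(1+\delta_r)f_\mu^{-1}.
\end{equation}
In particular, $R_{u,v}[f_\mu]\le\delta_r$ whenever $\dist(u,v)\ge r$.

(ii) Let $r\ge2$, let $G$ be the cycle of length $2r$ and let $\dist(u,v)=r$. For every $\mu$ without atoms there is an $f\in\cF(G,\kappa)$ with $R_{u,v}[f_\mu]=\delta_r$.
\end{thm}

The strongest edge that smoothing can create therefore has size
\[
\delta_2=\frac{(\kappa-1)^2}{\kappa^2+6\kappa+1}.
\]
For example, the threshold $0.2$ used in the simulations of Krampe and Paparoditis (2022) excludes all such edges if and only if $\kappa\le2+\sqrt3$.

The extremal process is simple. At each frequency it splits into uncorrelated pairs, and the pairing changes once in $[0,\pi]$. After smoothing, its coherence graph is the cycle and its partial coherence graph is complete. The Chebyshev argument and the cycle used in the proof also show that $\delta_r$ is the largest ordinary coherence at distance $r$ in $\cS(G,\kappa)$.

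\begin{rmk}
Part (i) has three immediate extensions. A scalar factor $g(\nu)\ge0$ in $f(\nu)$, with $0<\int g\,d\mu<\infty$, can be absorbed into $\mu$. Hence only the condition number at each frequency matters, and a common band-pass filter is allowed. The proof works on any probability space, so it covers aliasing and the pooling of epochs or subjects that share the graph. Finally, it applies to principal submatrices of $f_\mu$, with distances still measured in $G$, so some components may be unobserved. For this, restrict the isometry $V$ in Lemma~\ref{lem.dual} to the observed coordinates.
\end{rmk}

\subsection{Sparsity of the Inverse}

The decay in Theorem~\ref{thm.dist} competes with the number of vertices at distance $r$. The outcome matters even for very smooth spectra.

\begin{thm}\label{thm.l1}
Let $d\ge3$.

(i) If $(d-1)q^2<1$, then $\|f_\mu^{-1}\|_1\le C$ for all $p$, all $f\in\cF_p(d,\kappa)$ and all $\mu$. If, in addition, the periodic function $f^{-1}$ has two continuous derivatives bounded by $D$ in spectral norm, then
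\[
\sup_\omega\|\Sigma_n^{-1}(\omega)-f^{-1}(\omega)\|_1\le C_D/n,
\]
where $C_D$ depends only on $d$, $\kappa$ and $D$.

(ii) If $(d-1)q^2>1$, put $\zeta=\log((d-1)q^2)/(2\log(d-1))$. For all large $p$ there is an $f\in\cF_p(d,\kappa)$ such that $f^{-1}$ is a trigonometric polynomial of degree two and, for $n\ge2\sqrt{\log_2p}$,
\[
\|\Sigma_n^{-1}(\pi/2)-f^{-1}(\pi/2)\|_1\ge c\min\Big\{1,\frac{p^{\zeta}}{n\sqrt{\log p}}\Big\}.
\]
\end{thm}

Assumption 3 of Krampe and Paparoditis (2022) bounds $\|f^{-1}\|_1$ and $n\|\Sigma_n^{-1}-f^{-1}\|_1$ by the same sparsity parameter. Below the transition, the second bound is automatic for smooth spectra. Above it, the second quantity can grow polynomially for an autoregression of order two while the first stays bounded.

\subsection{Estimation of the Smoothed Partial Coherence}

Fix $\omega$, write $\widehat f=\widehat f_M(\omega)$ and let $\mu$ be as in \eqref{eq.mu}. We combine the CLIME estimator of Cai et al.\ (2011) with the bias correction of Jankov\'a and van de Geer (2015). For a tuning parameter $\lambda$, let
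\[
\widehat\theta_u\in\arg\min\{\|x\|_1:x\in\C^p,\ \|\widehat fx-e_u\|_\infty\le\lambda\},\qquad \widehat\Theta=(\widehat\theta_1,\dots,\widehat\theta_p),
\]
and
\begin{equation}\label{eq.est}
\widehat\Theta^{(de)}=\widehat\Theta+\widehat\Theta^H-\widehat\Theta^H\widehat f\,\widehat\Theta,\qquad
\widehat\rho_{u,v}=-\widehat\Theta^{(de)}_{u,v}\Big/\sqrt{\widehat\Theta^{(de)}_{u,u}\widehat\Theta^{(de)}_{v,v}}.
\end{equation}
We set $\widehat\rho_{u,v}=0$ if this expression is undefined or exceeds one in modulus. The estimator requires $p$ convex programs and no knowledge of $d$. Its properties are derived in Section 4.

\section{Testing}

For an interval $\cW\subset[0,\pi]$, consider the hypothesis of Krampe and Paparoditis (2022),
\[
H_0^{(u,v)}:\quad\sup_{\nu\in\cW}R_{u,v}[f(\nu)]\le\delta.
\]
No partial coherence in our class exceeds $\delta_1=z$, so we take $\delta\in[0,z]$. Put $\tau=(1+\delta)/(1-\delta)\in[1,\kappa]$ and define $\Psi(\delta)$ by
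\begin{equation}\label{eq.Psi}
\frac{1+\Psi(\delta)}{1-\Psi(\delta)}=
\begin{cases}
\tau(1+\kappa)^2/(4\kappa),&\tau\le2\kappa/(1+\kappa),\\
1+\kappa-\kappa/\tau,&\tau>2\kappa/(1+\kappa).
\end{cases}
\end{equation}
Observe that $\Psi(0)=\delta_2$ and $\Psi(z)=z$.

\begin{thm}\label{thm.Psi}
Suppose that $R_{u,v}[f(\nu)]\le\delta$ for $\mu$-almost all $\nu$.

(i) If $I\preceq f\preceq\kappa I$, then $R_{u,v}[f_\mu]\le\Psi(\delta)$. For every $\mu$ without atoms, equality is attained with $p=3$.

(ii) If $F\preceq f(\nu)\preceq\kappa F$ for $\mu$-almost all $\nu$ and some positive definite matrix $F$, then $R_{u,v}[f_\mu]\le(\delta+\delta_2)/(1+\delta\delta_2)$.
\end{thm}

In part (ii), $\kappa$ measures only the variation of $f$ within the window, and $f$ itself may be badly conditioned. Since $\delta_2\le(\kappa-1)^2/8$, the bias towards a false rejection is at most quadratic in this variation, in any dimension.

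The next theorem shows that $\Psi(\delta)$ is the resolution limit of the testing problem.

\begin{thm}\label{thm.test}
(i) Let the conditions of Theorem~\ref{thm.lin} of Section 4 hold, let $M\to\infty$, and fix $\eta>0$ and an interior point $\omega$ of $\cW$. Reject $H_0^{(u,v)}$ if $|\widehat\rho_{u,v}|>\Psi(\delta)+\eta$. With probability tending to one, uniformly over $\cF_p(d,\kappa)$, no true hypothesis is rejected and every pair with $R_{u,v}[f_\mu]>\Psi(\delta)+2\eta$ is detected.

(ii) For all $n\ge1$, $p\ge3$ and $d\ge2$, the class $\cF_p(d,\kappa)$ contains a Gaussian white noise with $R_{1,2}[f(\nu)]\equiv\Psi(\delta)$ and the following property. Every test of $H_0^{(1,2)}$ based on $X_1,\dots,X_n$ that has level $\alpha$ over the Gaussian processes in the class has power at most $\alpha$ against it.
\end{thm}

These critical values require an upper bound on $\kappa$. This cannot be avoided, since $\Psi(\delta)\to1$ as $\kappa\to\infty$.

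\section{Asymptotic Considerations}

We impose the following conditions on the process, the kernel and the rates.

\begin{asp}\label{asp.X}
The process is Gaussian and $f\in\cF_p(d,\kappa)$, where $d\ge3$ and $\kappa>1$ are fixed.
\end{asp}

\begin{asp}\label{asp.K}
The kernel $K$ is a real, even, positive definite and Lipschitz continuous function on $\mathbb R$, with $K(0)=1$ and support in $[-1,1]$.
\end{asp}

\begin{asp}\label{asp.rates}
It holds that $1\le M\le n$, $m:=n/M\to\infty$, $p\ge m^2$ and $\ell:=\log(p)/m\to0$.
\end{asp}

Assumption~\ref{asp.X} does not require summable autocovariances. The Bartlett and Parzen kernels satisfy Assumption~\ref{asp.K}, whereas kernels whose spectral windows take negative values do not. Assumption~\ref{asp.rates} allows $M$ to stay bounded. For $M=1$, the parameter $\rho_{u,v}[f_\mu]$ is the partial correlation computed from $\Gamma(0)$. Recall that
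\[
\gamma=\frac{\log q^{-2}}{\log((d-1)q^{-2})}\in(0,1),
\]
so that $\gamma>1/2$ if and only if $(d-1)q^2<1$.

\begin{thm}\label{thm.lin}
Let Assumptions \ref{asp.X} to \ref{asp.rates} hold, let $\mu$ be as in \eqref{eq.mu} and let $\lambda=C_1\sqrt\ell$, where $C_1=C_1(\kappa)$ is sufficiently large. For large $n$, uniformly in $f$ and $\omega$, with probability at least $1-C/p$,
\begin{align}
\big\|\widehat\Theta^{(de)}-f_\mu^{-1}+f_\mu^{-1}(\widehat f-f_\mu)f_\mu^{-1}\big\|_{\max}&\le C\ell^{\gamma},\label{eq.lin}\\
\max_{u\ne v}|\widehat\rho_{u,v}-\rho_{u,v}[f_\mu]|&\le C(\ell^{1/2}+\ell^\gamma).\label{eq.unif}
\end{align}
\end{thm}

If $\gamma>1/2$ and $p$ grows polynomially in $m$, the remainder in \eqref{eq.lin} is $o(m^{-1/2})$. The estimator then has the same linear expansion as $\widehat f^{-1}$ has in fixed dimension. Our last result shows that the term $\ell^\gamma$ cannot be improved by any other method.

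\begin{thm}\label{thm.minimax}
Under Assumptions \ref{asp.X} to \ref{asp.rates}, with $\mu$ as in \eqref{eq.mu} and uniformly in $\omega$,
\[
\inf_{\widetilde\rho}\ \sup_{f\in\cF_p(d,\kappa)}E\big|\widetilde\rho-\rho_{1,2}[f_\mu]\big|\ \asymp\ m^{-1/2}+\Big(\frac{\log p}m\Big)^{\gamma},
\]
where the infimum is over all estimators based on $X_1,\dots,X_n$. The estimator \eqref{eq.est} attains this rate. In particular, if $\log p=O(\log m)$, the rate is $m^{-1/2}$ if and only if
\[
(d-1)q^2<1,\quad\text{that is,}\quad(\sqrt{d-1}-1)(\sqrt\kappa-1)<2.
\]
\end{thm}

For $d=5$ the transition occurs at $\kappa=9$, and for $d=10$ at $\kappa=4$. For i.i.d.\ data with bounded degree, by contrast, the rate is $n^{-1/2}+\log(p)/n$ for every $\kappa$ (Ren et al., 2015). The upper bound uses the degree only through the growth of balls in $G$. It therefore holds with every $\gamma<1$ for graphs of polynomial growth, such as lattices.

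The least favorable spectra in Theorems~\ref{thm.test}(ii) and~\ref{thm.minimax} oscillate rapidly. They are excluded by the geometric dependence condition of Krampe and Paparoditis (2022), so these results do not conflict with the limit theorems of that paper. They measure what is lost when such a condition is unavailable.

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\appendix

\section{Auxiliary Results}

The first subsection contains the resolvent identity behind the upper bounds. The second constructs the averages needed for the lower bounds. The third concerns the lag-window estimator.

\subsection{The inverse of an average of resolvents}

\begin{lem}\label{lem.dual}
Let $A(\nu)$ be a measurable family of $1$-local Hermitian matrices with $\|A(\nu)\|_2\le1$, and put $\Phi(y)=\int(I-yA(\nu))^{-1}\mu(d\nu)$ for $-1<y<1$. There are a self-adjoint contraction $B$ on a Hilbert space and an isometry $J$ from $\C^p$ into that space such that
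\[
\Phi(y)^{-1}=(1-y^2)J^H(I-yB)^{-1}J
\]
and $J^HB^kJ$ is $k$-local for every $k\ge0$.
\end{lem}

\begin{proof}
Let $A$ act by multiplication on $\mathcal H=L^2(\mu;\C^p)$, and let $V:\C^p\to\mathcal H$ be the embedding as constant functions. Then $\Phi(y)=V^H(I-yA)^{-1}V$. With $D=(I-A^2)^{1/2}$, define on $\C^p\oplus\mathcal H$
\[
B=\begin{pmatrix}V^H&0\\0&I\end{pmatrix}\begin{pmatrix}-A&D\\D&A\end{pmatrix}\begin{pmatrix}V&0\\0&I\end{pmatrix},
\]
and let $J$ be the inclusion of the first summand. The middle factor is self-adjoint and its square is the identity, so $\|B\|_2\le1$. By the Schur complement formula,
\begin{align*}
\big(J^H(I-yB)^{-1}J\big)^{-1}&=V^H\big[I+yA-y^2(I-A^2)(I-yA)^{-1}\big]V\\
&=(1-y^2)V^H(I-yA)^{-1}V.
\end{align*}
This is the asserted identity.

Expand $(1-y^2)\Phi(y)=I+\sum_{j\ge1}C_jy^j$. A product of a $j$-local and a $k$-local matrix is $(j+k)$-local, so $C_j$ is $j$-local. Comparing coefficients shows that $N_k=J^HB^kJ$ satisfies $N_0=I$ and $N_k=-\sum_{j=1}^kC_jN_{k-j}$. Induction completes the proof.
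\end{proof}

\subsection{Averages over a graph of bounded degree}

Let $\mathcal C(G)$ denote the convex hull of the real matrices in $\cS(G,\kappa)$. If $S\in\cS(G,\kappa)$ is real and $D$ is a random diagonal matrix of signs, then $E(DSD)\in\mathcal C(G)$. The first lemma turns convex combinations into spectral densities.

\begin{lem}\label{lem.pure}
Let $S_1,\dots,S_N$ be real positive definite matrices, and let $w_1,\dots,w_N$ be even, nonnegative, measurable functions with sum one. For every $n$ there is a spectral density $f$ with values in $\{S_1,\dots,S_N\}$ that has the same autocovariances at all lags $|k|<n$ as $\sum_iw_iS_i$. The two densities give the same Gaussian law of $X_1,\dots,X_n$ and the same average under \eqref{eq.mu}.
\end{lem}

\begin{proof}
Dvoretzky et al.\ (1951) showed that, for finitely many finite atomless measures $\mu_k$, there is a measurable partition $\cE_1,\dots,\cE_N$ with $\mu_k(\cE_i)=\int w_i\,d\mu_k$ for all $i,k$. Apply this on $[0,\pi]$ to $(1+\cos k\nu)d\nu$, $0\le k<n$, and set $f(\nu)=S_i$ if $|\nu|\in\cE_i$.
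\end{proof}

\begin{lem}\label{lem.forest}
Let $b\ge1$ be an integer and $|t|\le q/\sqrt b$. Let $\mathcal T\subset G$ be a forest on $\{1,\dots,p\}$ of maximal degree at most $b+1$, with adjacency matrix $A_{\mathcal T}$ and diagonal degree matrix $D_{\mathcal T}$. The matrix with elements
\[
S_{u,v}=\frac{(1+q)^2}{1-t^2}\,t^{\dist_{\mathcal T}(u,v)}\qquad(t^0=1,\ t^\infty=0)
\]
belongs to $\cS(G,\kappa)$, and $S^{-1}=(1+q)^{-2}\{I-tA_{\mathcal T}+t^2(D_{\mathcal T}-I)\}$.
\end{lem}

\begin{proof}
Each vertex $v\ne u$ in the component of $u$ has exactly one neighbor closer to $u$. The formula for the inverse follows from this by multiplication.

The same calculation applies on the infinite $(b+1)$-regular tree, where the columns of $S$ are square summable because $bt^2<1$. The adjacency operator of that tree has norm $2\sqrt b$ (Kesten, 1959). The operator in braces therefore has its spectrum in
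\[
[(1-\sqrt b|t|)^2,(1+\sqrt b|t|)^2]\subset[(1-q)^2,(1+q)^2].
\]
Since $\kappa=(1+q)^2/(1-q)^2$, we get $I\preceq S\preceq\kappa I$ on the infinite tree. Each component of $\mathcal T$ gives a principal submatrix of this operator.
\end{proof}

The next lemma creates prescribed negative covariances by sending them along paths. We write $|\pi|$ for the number of edges of a path $\pi$.

\begin{lem}\label{lem.route}
Let $Y$ be a symmetric matrix with nonnegative elements and zero diagonal. For each unordered pair $\{x,y\}$ with $Y_{x,y}>0$, choose a path $\pi$ in $G$ joining $x$ and $y$, and put $w_\pi=Y_{x,y}q^{-|\pi|}$. If
\begin{equation}\label{eq.load}
\sum_{\pi\ni v}(|\pi|+1)w_\pi\le1\quad\text{for every vertex }v,
\end{equation}
then $\sqrt\kappa(I-Y)\in\mathcal C(G)$.
\end{lem}

\begin{proof}
First take a family of vertex-disjoint paths. Lemma~\ref{lem.forest} with $b=1$ and $t=q$ gives a matrix $S$ with diagonal $\sqrt\kappa$. Give the two end points of each path opposite random signs, and let all signs be otherwise independent and uniform. Then $E(DSD)$ has diagonal $\sqrt\kappa$, element $-\sqrt\kappa\,q^{|\pi|}$ between the end points of each $\pi$, and zeros elsewhere.

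It thus suffices to find a random vertex-disjoint family that contains each $\pi$ with probability $w_\pi$. Order the paths by decreasing length. The total weight of $\pi$ and of the earlier paths meeting it is at most
\[
\sum_{v\in\pi}\sum_{\pi'\ni v}\frac{|\pi'|+1}{|\pi|+1}w_{\pi'}\le1.
\]
We can therefore assign to each $\pi$ in turn a subset of $[0,1]$ of measure $w_\pi$ that is disjoint from the subsets of the earlier paths meeting $\pi$. Draw a uniform point of $[0,1]$ and select the paths whose subsets contain it.
\end{proof}

We come to the main construction. A tree transmits covariance from its root to many leaves, but it also correlates the leaves with each other, which would reveal their location. We cancel these correlations through a second network, modeled on the cube-connected cycles of Preparata and Vuillemin (1981).

\begin{lem}\label{lem.hidden}
Let $b=d-1\ge2$. There are constants $\sigma\in[1,\kappa]$, $c_0\in(0,1/\sqrt2]$ and $C_0$, depending only on $d$ and $\kappa$, with the following property. If $r\ge1$, $p\ge C_0rb^r$ and $U\subset\{3,\dots,p\}$ has $b^r$ elements, then
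\[
S_U:=\sigma\big\{I+c_0q^r(aw_U^\top+w_Ua^\top)\big\}\in\mathcal C(G)
\]
for a graph $G$ of maximal degree at most $d$. Here $a=(e_1+e_2)/\sqrt2$ and $w_U=b^{-r/2}\sum_{x\in U}e_x$.
\end{lem}

\begin{proof}
Choose an integer $L$ so large that $\beta:=q^{-4/L}(q+b-1)/b<1$.

\emph{The graph.} Take a complete $b$-ary tree of depth $r$ with leaf set $U$. Join its root to a new vertex, and join that vertex to $1$ and $2$. Call the resulting tree $\mathcal T$. Label the leaves by $\Z_b^r$ so that, for $s\ne0$,
\[
\dist_{\mathcal T}(x,x+s)=2j(s),\qquad j(s)=\max\{i:s_i\ne0\}.
\]
Next form a chain of $\lceil r/L\rceil$ cycles of length $L+2$. The $i$th cycle consists of two adjacent vertices $o_i,o_i'$ and of $L$ vertices numbered $(i-1)L+1,\dots,iL$. The vertex $o_i'$ is joined to $o_{i+1}$. Attach one copy of the chain to each leaf $x$ by identifying $o_1$ with $x$. For $i\le r$, join the vertices numbered $i$ in the copies $x$ and $y$ whenever $x$ and $y$ differ in coordinate $i$ only.

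Numbered vertices have degree at most $2+(b-1)=d$, the other vertices of the chains have degree at most three, and the remaining vertices of $\mathcal T$ have degree at most $d$. At most $C_0rb^r$ vertices have been used. All others are left isolated.

\emph{The signal.} Let $S$ be the matrix of Lemma~\ref{lem.forest} for $\mathcal T$ and $t=q/\sqrt b$, and let $\sigma'=(1+q)^2/(1-t^2)$ be its diagonal element. Choose one of the vertices $1,2$ at random. Give it and all of $U$ the sign $+1$, and give all other vertices independent uniform signs. Averaging yields
\begin{equation}\label{eq.signal}
\sigma'\Big\{I+Y+\frac{t^2q^r}{\sqrt2}(aw_U^\top+w_Ua^\top)\Big\}\in\mathcal C(G),
\end{equation}
where $Y_{x,x+s}=(q^2/b)^{j(s)}$ for leaves $x$ and $s\ne0$, and $Y$ is zero elsewhere.

\emph{The cancellation.} From $x$, walk through the numbered vertices of the first $\lceil j(s)/L\rceil$ cycles. At vertex $i$, if $s_i\ne0$, move to the copy whose $i$th coordinate is increased by $s_i$. Then return to the leaf $x+s$ through the vertices $o_i',o_i$. If $h(s)$ is the number of nonzero coordinates of $s$, the length of this walk is at most
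\[
l(s)=(L+4)\lceil j(s)/L\rceil+h(s).
\]
For fixed $s$, the walks are translates of each other under $\Z_b^r$. A given vertex therefore lies on at most $l(s)+1$ of them.

Choose one orientation for each pair of leaves and erase loops to obtain a path. Since $l(s)\le Cj(s)$ and $\sum_{s:j(s)=j}q^{-h(s)}\le(1+(b-1)/q)^j$, the sum in \eqref{eq.load} for the matrix $Y$ is at most
\[
\sum_{s\ne0}(l(s)+1)^2(q^2/b)^{j(s)}q^{-l(s)}\le C\sum_{j\ge1}j^2\beta^j<\infty.
\]
This bound does not depend on $r$. By Lemma~\ref{lem.route}, $\sqrt\kappa(I-\eta Y)\in\mathcal C(G)$ for some $\eta=\eta(d,\kappa)>0$.

Combine this matrix and \eqref{eq.signal} with weights proportional to $1/\sqrt\kappa$ and $\eta/\sigma'$. The terms in $Y$ cancel. We obtain $S_U$ with $c_0=\eta t^2/(\sqrt2(1+\eta))$ and with $\sigma$ a fixed convex combination of $\sqrt\kappa$ and $\sigma'$.
\end{proof}

\subsection{Bounds for the lag-window estimator}

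\begin{lem}\label{lem.lw}
Let Assumptions \ref{asp.X} and \ref{asp.K} hold with $1\le M\le n$. Let $\mu$ be as in \eqref{eq.mu} and put $\Delta=\widehat f-f_\mu$.

(i) For unit vectors $x,y\in\C^p$ and $s>0$, $P(|x^H\Delta y|>s)\le C\exp\{-cm\min(s,s^2)\}$.

(ii) The frequencies at circular distance more than $s>0$ from $\omega$ have $\mu$-measure at most $C/(Ms)$.
\end{lem}

\begin{proof}
(i) We argue as in Basu and Michailidis (2015). The matrix $\Omega$ is positive semi-definite with trace $1/(2\pi)$. Since $|K|\le1$, its row sums give $\|\Omega\|_2\le1/m$, so its squared Frobenius norm is at most $1/m$. The stacked vector $(X_1^\top,\dots,X_n^\top)^\top$ has a covariance matrix of norm at most $2\pi\kappa$, and $x^H\widehat fy$ is the quadratic form in this vector with matrix $\Omega\otimes\bar xy^\top$. For a standard normal vector $\xi$ and a real matrix $B$, the Hanson--Wright inequality (Rudelson and Vershynin, 2013) states that
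\[
P(|\xi^\top B\xi-\operatorname{tr}B|>s)\le2\exp\{-c\min(s^2/\|B\|_F^2,\,s/\|B\|_2)\}.
\]
Apply it to the real and imaginary parts.

(ii) We have $\int e^{ik(\nu-\omega)}\mu(d\nu)=(1-|k|/n)_+K(k/M)\ge1-C|k|/M$. Let $s<\pi$, $N=\lceil2\pi/s\rceil$ and $\phi(x)=|N^{-1}\sum_{k=1}^Ne^{ikx}|^2\le1$. Then $\int(1-\phi(\nu-\omega))\mu(d\nu)\le C(N-1)/M$. Moreover, $\phi(x)\le\pi^2/(Nx)^2\le1/4$ for $s\le|x|\le\pi$. Markov's inequality gives the assertion.
\end{proof}

\section{Proofs of Main Results}

We write $\Theta=f_\mu^{-1}$ and $b=d-1$. If $I\preceq f\preceq\kappa I$, then $\kappa^{-1}I\preceq\Theta\preceq I$. If $G$ has maximal degree at most $d$, with $d\ge3$, a ball of radius $r$ has at most $3b^r$ vertices.

\begin{proof}[Proof of Theorem~\ref{thm.dist}]
(i) The elements of $\cS(G,\kappa)$ are exactly the matrices $(1+z)(I-zA)^{-1}$ with $A$ Hermitian, $1$-local and $\|A\|_2\le1$. Hence $f_\mu=(1+z)\Phi(z)$ in the notation of Lemma~\ref{lem.dual}, and
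\[
\Theta=(1-z)J^H(I-zB)^{-1}J.
\]
The function $g_r(x)=(1-\delta_rT_r(x))/(1-zx)$ is a polynomial of degree $r-1$, because its numerator vanishes at $1/z$. On $[-1,1]$,
\[
\frac{1-\delta_r}{1-zx}\le g_r(x)\le\frac{1+\delta_r}{1-zx}.
\]
By the spectral theorem, $P_r=(1-z)J^Hg_r(B)J$ satisfies \eqref{eq.sandwich}. It is $(r-1)$-local by Lemma~\ref{lem.dual}. Inequality \eqref{eq.sandwich} means that $\|\Theta^{-1/2}(\Theta-P_r)\Theta^{-1/2}\|_2\le\delta_r$. For $\dist(u,v)\ge r$ it follows that
\[
|\Theta_{u,v}|=|(\Theta-P_r)_{u,v}|\le\delta_r\sqrt{\Theta_{u,u}\Theta_{v,v}}.
\]

(ii) Identify the vertices with $\Z_{2r}$, and let $u=0$, $v=r$. Let $A_1,A_2$ be the permutation matrices of the two perfect matchings of the cycle. Since $A_i^2=I$,
\[
S_i:=(1+z)(I+zA_i)^{-1}=(I-zA_i)/(1-z)\in\cS(G,\kappa).
\]
Let $f=S_1$ on a symmetric interval of $\mu$-measure $1/2$ and $f=S_2$ elsewhere. Then $\Theta=(1-z)(I-zW)^{-1}$, where $W=(A_1+A_2)/2$ is half the adjacency matrix of the cycle. By the Chebyshev recursion, the vector $x_j=T_{|r-j|}(1/z)$, $0\le j<2r$, satisfies $((I-zW)x)_j=0$ for $j\ne0$. It is therefore proportional to column $0$ of $\Theta$. The diagonal of $\Theta$ is constant, so $R_{0,r}[f_\mu]=x_r/x_0=\delta_r$.
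\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.l1}]
(i) By \eqref{eq.sandwich}, $\|\Theta-P_r\|_2\le2q^r$. The elements of column $u$ of $\Theta$ at distance $r$ from $u$ therefore have Euclidean norm at most $2q^r$, and those at infinite distance vanish. By the Cauchy--Schwarz inequality,
\[
\|\Theta\|_1\le1+2\sqrt3\sum_{r\ge1}(q\sqrt b)^r\le C.
\]
The same argument with $(1+z)g_r(A(\nu))$ in place of $P_r$ gives $\|f(\nu)\|_1\le C$.

The function $h=f^{-1}$ and its two derivatives are $1$-local and bounded in spectral norm, hence also in $\|\cdot\|_1$. Thus $f''=2fh'fh'f-fh''f$ is bounded in $\|\cdot\|_1$. Since $F_n$ is even and $x^2F_n(x)\le C/n$ on $[-\pi,\pi]$, Taylor's formula gives $\|\Sigma_n(\omega)-f(\omega)\|_1\le C_D/n$. Now use $\Sigma_n^{-1}-f^{-1}=\Sigma_n^{-1}(f-\Sigma_n)f^{-1}$.

(ii) Let $r$ be the largest even integer for which a complete $b$-ary tree of depth $r$ has at most $p$ vertices. Then $cp\le b^r\le p$. Let $f(\nu)$ be the matrix of Lemma~\ref{lem.forest} for this tree, with the other vertices isolated and $t=q\cos(\nu)/\sqrt b$. Its inverse is a trigonometric polynomial of degree two, and $f(\pi/2)=(1+q)^2I$.

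Put $N=\Sigma_n(\pi/2)/(1+q)^2$. Summing over the leaves in the column of the root, and using that $r$ is even, we get
\[
\|N-I\|_1\ge(q\sqrt b)^r\int_{-\pi}^\pi\cos^r(\nu)F_n(\nu-\pi/2)d\nu.
\]
For $|\nu|\le r^{-1/2}$ we have $\cos^r\nu\ge1/2$. Since $F_n(x)\ge\sin^2(nx/2)/(2\pi n)$ and $n\ge2\sqrt r$, this interval has mass at least $1/(4\pi n\sqrt r)$. Hence $\|N-I\|_1\ge cp^\zeta/(n\sqrt{\log p})$. Finally, either $\|N^{-1}-I\|_1>1/2$, or the Neumann series gives $\|N-I\|_1\le2\|N^{-1}-I\|_1$. The assertion follows in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.Psi}]
Let $a_\pm=\alpha_1e_u\pm\alpha_2e_v$, where $\alpha_1,\alpha_2\in\C$ and $|\alpha_1|^2+|\alpha_2|^2=1$. For every positive definite $S$,
\begin{equation}\label{eq.ratio}
\frac{1+R_{u,v}[S]}{1-R_{u,v}[S]}=\max_{\alpha_1,\alpha_2}\frac{a_-^HS^{-1}a_-}{a_+^HS^{-1}a_+}.
\end{equation}
Indeed, the two quadratic forms have the same diagonal part. Their cross terms are opposite and at most $R_{u,v}[S]$ times this part in modulus, with equality for suitable $\alpha_1,\alpha_2$.

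Put $Q=\int f^{-1}d\mu$. By \eqref{eq.ratio}, $a_-^HQa_-\le\tau a_+^HQa_+$. Moreover $\Theta\preceq Q$, because $a^HS^{-1}a=\max_x\{2\operatorname{Re}(a^Hx)-x^HSx\}$ is convex in $S$.

(i) Since $x+\kappa/x\le1+\kappa$ on $[1,\kappa]$,
\begin{equation}\label{eq.chord}
f_\mu+\kappa Q\preceq(1+\kappa)I.
\end{equation}
With $t=\kappa a_+^HQa_+\in[1,\kappa]$, we obtain
\[
a_-^H\Theta a_-\le\min(1,\tau t/\kappa),\qquad a_+^H\Theta a_+\ge\frac1{a_+^Hf_\mu a_+}\ge\frac1{1+\kappa-t}.
\]
The product $\min(1,\tau t/\kappa)(1+\kappa-t)$ is largest at $t=\min\{(1+\kappa)/2,\kappa/\tau\}$, where it equals the right-hand side of \eqref{eq.Psi}. This proves the bound.

For this $t$ and $s=\sqrt{(t-1)(\kappa-t)}$, define
\begin{equation}\label{eq.Spm}
S_\pm=\begin{pmatrix}1+\kappa-t&\pm s&0\\\pm s&t&0\\0&0&\kappa/(\tau t)\end{pmatrix}
\end{equation}
in the orthonormal basis $(e_1+e_2)/\sqrt2$, $e_3$, $(e_1-e_2)/\sqrt2$. The eigenvalues are $1$, $\kappa$ and $\kappa/(\tau t)\in[1,\kappa]$. The compression of $S_\pm^{-1}$ to the first and third basis vectors is $\operatorname{diag}(t/\kappa,\tau t/\kappa)$, so $R_{1,2}[S_\pm]=\delta$. For the inverse of $(S_++S_-)/2$ it is $\operatorname{diag}(1/(1+\kappa-t),\tau t/\kappa)$, which gives the value $\Psi(\delta)$. Let $f$ take the values $S_+$ and $S_-$ on symmetric sets of $\mu$-measure $1/2$.

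(ii) Apply \eqref{eq.chord} to $F^{-1/2}fF^{-1/2}$ and use $1+\kappa-x\le(1+\kappa)^2/(4x)$. Transforming back,
\[
Q\preceq\frac{(1+\kappa)^2}{4\kappa}\,\Theta=\frac{1+\delta_2}{1-\delta_2}\,\Theta.
\]
Together with $\Theta\preceq Q$, this bounds \eqref{eq.ratio} for $S=f_\mu$ by $\tau(1+\delta_2)/(1-\delta_2)$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lin}]
\emph{Sparse approximation.} Let $\theta_u=\Theta e_u$, and let $\widetilde\theta_u$ minimize
\[
(x-\theta_u)^Hf_\mu(x-\theta_u)+\ell\|x\|_0,\qquad x\in\C^p.
\]
Let $r$ be the smallest positive integer with $(b/q^2)^r\ge1/\ell$. Then $q^{2r}\le\ell^\gamma$ and $b^{r-1}\le\ell^{\gamma-1}$. By Theorem~\ref{thm.dist}, the criterion at $x=P_re_u$ is at most $4\kappa q^{2r}+3b^{r-1}\ell\le C\ell^\gamma$. For large $n$ it follows that
\begin{equation}\label{eq.approx}
\|\widetilde\theta_u-\theta_u\|_2^2\le C\ell^\gamma,\qquad\|\widetilde\theta_u\|_0\le k:=\lceil C\ell^{\gamma-1}\rceil,\qquad\|\widetilde\theta_u\|_2\le2.
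\end{equation}
Optimizing coordinate $j$ of $\widetilde\theta_u$ lowers the quadratic term by $|(f_\mu\widetilde\theta_u-e_u)_j|^2/(f_\mu)_{j,j}$ and raises the penalty by at most $\ell$. Hence
\begin{equation}\label{eq.kkt}
\|f_\mu\widetilde\theta_u-e_u\|_\infty\le\sqrt{\kappa\ell}.
\end{equation}

\emph{Deviation bounds.} By Lemma~\ref{lem.lw}(i) and a union bound, with probability at least $1-C/p$,
\begin{equation}\label{eq.dev}
|x^H\Delta y|\le C\sqrt\ell\,\|x\|_2\|y\|_2
\end{equation}
for all $x,y$ among the $4p$ deterministic vectors $e_u$, $\theta_u$, $\widetilde\theta_u$, $\widetilde\theta_u-\theta_u$. This constant depends only on $\kappa$.

Next take $1/4$-nets of the unit spheres on all supports of size $k$. Together they have at most $(81p)^k$ points, and $k\log p=o(m)$. Lemma~\ref{lem.lw}(i) then shows that, with probability at least $1-C/p$, $|x^H\Delta y|\le1/18$ for all unit vectors with $\|x\|_0,\|y\|_0\le k$. Splitting a vector $h$ into blocks of $k$ coordinates of decreasing modulus gives blocks whose Euclidean norms sum to at most $\|h\|_2+\|h\|_1/\sqrt k$. Therefore
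\begin{equation}\label{eq.re}
|h^H\Delta h'|\le\tfrac12\|h\|_2\|h'\|_2
\end{equation}
for all $h,h'$ in the cone $\{\|h\|_1\le2\sqrt k\|h\|_2\}$. We work on the event where \eqref{eq.dev} and \eqref{eq.re} hold.

\emph{The initial estimator.} By \eqref{eq.kkt} and \eqref{eq.dev}, $\widetilde\theta_u$ is feasible if $C_1$ is large enough. Thus $\|\widehat\theta_u\|_1\le\|\widetilde\theta_u\|_1$, which places $h_u=\widehat\theta_u-\widetilde\theta_u$ in the cone. Consequently,
\[
\tfrac12\|h_u\|_2^2\le h_u^H\widehat fh_u\le2\lambda\|h_u\|_1\le4\lambda\sqrt k\|h_u\|_2.
\]
This gives $\|h_u\|_2^2\le Ck\ell\le C\ell^\gamma$ and $\sqrt\ell\,\|h_u\|_1\le C\ell^\gamma$.

\emph{The expansion.} Since $f_\mu\theta_u=e_u$,
\[
\widehat\Theta^{(de)}_{u,v}-\Theta_{u,v}=-\widehat\theta_u^H\Delta\widehat\theta_v-(\widehat\theta_u-\theta_u)^Hf_\mu(\widehat\theta_v-\theta_v).
\]
The last term is $O(\ell^\gamma)$. By \eqref{eq.dev} and \eqref{eq.re}, so is
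\[
\widehat\theta_u^H\Delta\widehat\theta_v-\widetilde\theta_u^H\Delta\widetilde\theta_v=h_u^H\Delta\widetilde\theta_v+\widetilde\theta_u^H\Delta h_v+h_u^H\Delta h_v.
\]
By \eqref{eq.approx} and \eqref{eq.dev}, $|\widetilde\theta_u^H\Delta\widetilde\theta_v-\theta_u^H\Delta\theta_v|\le C\ell^{(1+\gamma)/2}\le C\ell^\gamma$. This proves \eqref{eq.lin}.

In particular $\|\widehat\Theta^{(de)}-\Theta\|_{\max}=o(1)$. Since $\Theta_{u,u}\ge1/\kappa$ and $R_{u,v}[f_\mu]\le z<1$, we get for large $n$
\begin{equation}\label{eq.rho}
|\widehat\rho_{u,v}-\rho_{u,v}[f_\mu]|\le C\max_{i,j\in\{u,v\}}|\theta_i^H\Delta\theta_j|+C\ell^\gamma.
\end{equation}
With \eqref{eq.dev}, this yields \eqref{eq.unif}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.test}]
(i) By Lemma~\ref{lem.lw}(ii), $\mu(\cW)\to1$. Let $\mu'$ be $\mu$ conditioned on $\cW$. Then
\[
\|f_\mu^{-1}-f_{\mu'}^{-1}\|_2\le\|f_\mu-f_{\mu'}\|_2\le\kappa(1-\mu(\cW)).
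\]
Theorem~\ref{thm.Psi}(i), applied to $\mu'$, gives $R_{u,v}[f_\mu]\le\Psi(\delta)+o(1)$ uniformly over the true hypotheses. Both assertions now follow from \eqref{eq.unif}.

(ii) Extend the matrices \eqref{eq.Spm} by an identity matrix of order $p-3$, and take the constant spectral density $(S_++S_-)/2$. By Lemma~\ref{lem.pure}, the sample has the same law as under a density with values in $\{S_+,S_-\}$, which satisfies $H_0^{(1,2)}$. Both densities belong to $\cF_p(2,\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.minimax}]
By Lemma~\ref{lem.lw}(i), $E|\theta_i^H\Delta\theta_j|\le Cm^{-1/2}$. The upper bound follows from \eqref{eq.rho}, since the loss is at most two and the exceptional event has probability at most $C/p\le C/m^2$.

For the lower bound, Lemma~\ref{lem.lw}(ii) provides a symmetric set $\cE\subset[-\pi,\pi]$ with $\mu(\cE)\ge1/2$ and Lebesgue measure at most $C/M$. Let $\Pi$ be the real $n\times n$ matrix with $\Pi_{s,t}=(2\pi)^{-1}\int_{\cE}e^{i(s-t)\nu}d\nu$. Its eigenvalues $t_i$ lie in $[0,1]$, so
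\[
\sum_it_i^2\le\operatorname{tr}\Pi\le C_2m.
\]
For a constant $\sigma>0$ and a real symmetric matrix $B$ with $\|B\|_2<1$, let $P_B$ be the law of the sample under the spectral density $\sigma(I+\mathbf 1_{\cE}B)$. Its covariance matrix is $2\pi\sigma(I+\Pi\otimes B)$, and a Gaussian integration gives
\begin{equation}\label{eq.chi}
\int\frac{dP_B\,dP_{B'}}{dP_0}=\prod_{i=1}^n\det(I-t_i^2BB')^{-1/2}.
\end{equation}
We use Le Cam's inequality in the following form. Suppose that the parameter is zero under $P_0$ and equals $\rho$ under every component of a mixture $\bar P$. If $\int(d\bar P)^2/dP_0\le2$, the total variation distance is at most $1/2$, and the maximal risk is at least $|\rho|/4$.

\emph{The term $m^{-1/2}$.} Take $\sigma=\sqrt\kappa$ and $B=\eps(e_1e_2^\top+e_2e_1^\top)$ with $\eps^2=1/(4C_2m)$. For large $m$ the spectral density belongs to $\cF_p(d,\kappa)$, and $R_{1,2}[f_\mu]=\mu(\cE)\eps\ge\eps/2$. For $B'=B$, \eqref{eq.chi} is at most $\exp(2\eps^2C_2m)\le2$. The risk is therefore at least $cm^{-1/2}$.

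\emph{The term $\ell^\gamma$.} Let $r$ be the smallest positive integer with
\begin{equation}\label{eq.r}
2C_2m(q^2/b)^r\le(\gamma/2)\log p,
\end{equation}
and put $k=b^r$. Since $\ell\to0$, we have $(b/q^2)^r\asymp1/\ell$. Hence
\[
q^{2r}\asymp\ell^\gamma,\qquad k\le Cm^{1-\gamma}\le Cp^{(1-\gamma)/2},\qquad r\le C\log p.
\]
In particular, Lemma~\ref{lem.hidden} applies for large $n$. With $\sigma$ and $c_0$ from that lemma, put $\eps=c_0q^r$ and $B_U=\eps(aw_U^\top+w_Ua^\top)$.

The density $\sigma(I+\mathbf 1_{\cE}B_U)$ takes the values $\sigma I$ and $S_U$. Both lie in $\mathcal C(G)$ for one graph $G$ of maximal degree at most $d$. By Lemma~\ref{lem.pure}, $P_{B_U}$ is the law of the sample under a member $f$ of $\cF_p(d,\kappa)$ with $f_\mu=\sigma(I+\mu(\cE)B_U)$. Let $\eps'=\mu(\cE)\eps$. The leading $2\times2$ block of $\sigma f_\mu^{-1}$ is that of $I+\eps'^2aa^\top/(1-\eps'^2)$. Therefore
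\[
\rho_{1,2}[f_\mu]=-\frac{\eps'^2}{2-\eps'^2}.
\]
This value does not depend on $U$, and its modulus is at least $\eps^2/8\ge c\ell^\gamma$.

Let $\bar P$ be the average of $P_{B_U}$ over all subsets $U$ of $\{3,\dots,p\}$ of size $k$. For two such subsets, put $N=|U\cap U'|$. The product
\[
B_UB_{U'}=\eps^2\{(N/k)aa^\top+w_Uw_{U'}^\top\}
\]
has the eigenvalue $\eps^2N/k\le1/2$ twice, and its other eigenvalues vanish. By \eqref{eq.r}, the integral \eqref{eq.chi} is at most $\exp(2C_2m\eps^2N/k)\le p^{\gamma N/2}$.

For independent uniform $U$ and $U'$, the variable $N$ is hypergeometric. Its moment generating function is bounded by that of the binomial law with parameters $k$ and $k/(p-2)$ (Hoeffding, 1963, Theorem 4). Thus
\[
\int\frac{(d\bar P)^2}{dP_0}\le\Big(1+\frac{kp^{\gamma/2}}{p-2}\Big)^k\le\exp(Cp^{-\gamma/2})\le2
\]
for large $n$. The risk is therefore at least $c\ell^\gamma$, which completes the proof.
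\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}\small

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. \emph{The Annals of Statistics}, 43:1535--1567.

Benzi, M. and Razouk, N. (2007). Decay bounds and $O(n)$ algorithms for approximating functions of sparse matrices. \emph{Electronic Transactions on Numerical Analysis}, 28:16--39.

Bradic, J., Chernozhukov, V., Newey, W. K., and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Brillinger, D. R. (2001). \emph{Time Series: Data Analysis and Theory}. SIAM.

Cai, T., Liu, W., and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{Journal of the American Statistical Association}, 106:594--607.

Chu, T., Glymour, C., Scheines, R., and Spirtes, P. (2003). A statistical problem for inference to regulatory structure from associations of gene expression measurements with microarrays. \emph{Bioinformatics}, 19:1147--1152.

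Dahlhaus, R. (2000). Graphical interaction models for multivariate time series. \emph{Metrika}, 51:157--172.

Deb, N., Kim, Y., and Basu, S. (2026). Inference for high-dimensional sparse spectral precision matrices. arXiv:2606.07986.

Demko, S., Moss, W. F., and Smith, P. W. (1984). Decay rates for inverses of band matrices. \emph{Mathematics of Computation}, 43:491--499.

Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951). Relations among certain ranges of vector measures. \emph{Pacific Journal of Mathematics}, 1:59--74.

Fiecas, M., Leng, C., Liu, W., and Yu, Y. (2019). Spectral analysis of high-dimensional time series. \emph{Electronic Journal of Statistics}, 13:4079--4101.

Golden, K. and Papanicolaou, G. (1983). Bounds for effective parameters of heterogeneous media by analytic continuation. \emph{Communications in Mathematical Physics}, 90:473--491.

Halmos, P. R. (1950). Normal dilations and extensions of operators. \emph{Summa Brasiliensis Mathematicae}, 2:125--134.

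Hellstern, M., Kim, B., and Shojaie, A. (2026). Assumption-lean inference for spectral differential network analysis of high-dimensional time series. arXiv:2609.13609.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30.

Jankov\'a, J. and van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. \emph{Electronic Journal of Statistics}, 9:1205--1229.

Kesten, H. (1959). Symmetric random walks on groups. \emph{Transactions of the American Mathematical Society}, 92:336--354.

Krampe, J. and Paparoditis, E. (2022). Frequency domain statistical inference for high-dimensional time series. arXiv:2206.02250.

Marshall, A. W. and Olkin, I. (1990). Matrix versions of the Cauchy and Kantorovich inequalities. \emph{Aequationes Mathematicae}, 40:89--93.

Milton, G. W. (2002). \emph{The Theory of Composites}. Cambridge University Press.

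Preparata, F. P. and Vuillemin, J. (1981). The cube-connected cycles: a versatile network for parallel computation. \emph{Communications of the ACM}, 24:300--309.

Ren, Z., Sun, T., Zhang, C.-H., and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{The Annals of Statistics}, 43:991--1026.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electronic Communications in Probability}, 18(82):1--9.

Tessera, R. (2011). The inclusion of the Schur algebra in $B(\ell^2)$ is not inverse-closed. \emph{Monatshefte f\"ur Mathematik}, 164:115--118.

Wang, L., Shen, L., and Zhou, Z. (2026). Sparse spectral precision matrix estimation for high-dimensional time series. arXiv:2611.41520.

Zhang, D. and Wu, W. B. (2021). Convergence of covariance and spectral density estimates for high-dimensional locally stationary processes. \emph{The Annals of Statistics}, 49:233--254.

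\endgroup
\end{document}
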